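# $k^{th}$ Order Solutions for Optimal Discriminant Functions Without Parametric or Concavity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminant function may be sought by minimizing weighted sums of its first $k$ moments. For even $k\to\infty$ we find the exact asymptotic worst-case loss of this method over all classes of discriminants. We assume only that the two laws of the best discriminant have finite moments and are regular at the optimal threshold. The loss tends to zero precisely when both laws are determined by their moments, and it is then asymptotic to a constant times a power of a Christoffel function. Under smoothness, tail and nondegeneracy conditions on the class, some finite order gives the optimum exactly.

## Contents

- I. Introduction
- II. Minimizers of Weighted Sums of Moments
- III. The Loss at Order $k$ for General Distributions
- IV. Linear Discriminants
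- Footnotes
- References

## I. Introduction

An observation in $\mathbb R^d$ is distributed as $X_1$ or as $X_2$, with positive prior probabilities $\alpha_1$ and $\alpha_2$. A discriminant function $L:\mathbb R^d\to\mathbb R$ assigns it to class 2 when $L$ exceeds a threshold. Within a given class of discriminants we want one of least error.

**Def. 1** For a pair $\nu=(\nu_1,\nu_2)$ of laws on $\mathbb R$ put
$$e_\nu(t)=\alpha_1\nu_1(t,\infty)+\alpha_2\nu_2(-\infty,t],\qquad \operatorname{err}(\nu)=\inf_t e_\nu(t).$$
The laws of $L$ are those of $L(X_1)$ and $L(X_2)$, and $\operatorname{err}(L)$ is the error of this pair.

Discriminants are normalized to have means $m_1=0$ and $m_2=1$. We write $v(L)\in\mathbb R^{2k-2}$ for the vector of central moments $v_i^j$, where $i=1,2$ and $2\le j\le k$. These moments are assumed finite.

Jones (1) showed that a local minimum of the error is a critical point of a weighted sum $\beta\cdot v$ with $\beta\ne0$. He assumed that the laws of all the discriminants belong to one family parametrized by $k$ moments, and that the error has nonzero gradient in those moments. To obtain a strict local minimum of $\beta\cdot v$ he also assumed that the error is strictly concave in the moments. The search for the best discriminant then becomes a search over $\beta$.

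We remove these three assumptions and work with global minimizers of $\beta\cdot v$.

In II we show that Jones's conclusion holds at some finite order under smoothness, tail and growth conditions. We also identify the exact worst-case loss $\Delta_k$ of the search at a fixed order $k$, for arbitrary classes.

The main result is in III. Suppose the laws $\mu_i$ of the best discriminant have finite moments, and positive continuous densities $f_i$ near a well-separated optimal threshold $t$. Suppose also that $e_\mu(t+s)-e_\mu(t)\sim\kappa s^2$. If both laws are determined by their moments, then
$$\Delta_{2n}\sim\frac{\kappa}{4}\,\max_{i=1,2}\left(\frac{\lambda_n(\mu_i,t)}{f_i(t)}\right)^2,$$
where $\lambda_n$ is the Christoffel function. Otherwise $\Delta_k$ stays bounded away from zero. No form of tail is prescribed, and the laws may be singular away from $t$. The theorem covers every exponent $\gamma>1$ in place of 2.

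In IV we show that, for linear discriminants, exponential decay is the dividing line for exactness at finite order. We also show that for normal $\mu_i$ the loss is asymptotically attained by linear discriminants, even if all critical points are searched.

## II. Minimizers of Weighted Sums of Moments

A finite measure on $\mathbb R$ with finite moments is *determinate* if no other measure has the same moments. An example is $e^{-c|x|}dx$. By a theorem of M. Riesz, polynomials are dense in $L^2$ of a determinate measure; see (4).

**Def. 2** A family of densities $f(a,x)$, with $a$ in an open set $A\subset\mathbb R^q$, is *$r$-smooth* if it is $C^r$ in $a$ and has the following property. For each compact $K\subset A$ there is a determinate measure $w_K(x)\,dx$ such that $w_K$ bounds $f$ and its $a$-derivatives of order at most $r$, for all $a\in K$.

**Theorem 1** Let the densities of $L(a)$, $a\in A$, form an $r$-smooth family under each hypothesis, where $r\ge2$. Suppose that, for some $c>0$ and all $a$ near $a'$,
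$$\operatorname{err}(L(a))\ge \operatorname{err}(L(a'))+c|a-a'|^r .$$

(a) For some $k$ and $\beta$, the point $a'$ is a strict local minimum of $\beta\cdot v(L(a))$.

(b) Suppose also that $a'$ is the only global minimizer of the error and that the sets $\{a:v_1^2+v_2^2\le M\}$ are compact. Then $k$ and $\beta$ can be chosen so that $a'$ is the only global minimizer of $\beta\cdot v$.

(c) Suppose the densities have the form $f(\theta_i(a),x-m_i)$, where $\mathcal D=\{f(\theta,\cdot)\}$ is an $r$-smooth family with mean zero and the $\theta_i$ are $C^r$. Then $k$ in (a) can be chosen to depend only on $\mathcal D$, $r$, the priors and the points $\theta_i(a')$.

**Proof** The error at $a'$ is less than at nearby points, hence less than $\min\alpha_i$. It is therefore attained at a finite threshold $t$. Let $F(a)$ be the error of $L(a)$ at this fixed threshold. Then $F(a)\ge\operatorname{err}(L(a))$, with equality at $a'$.

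Let $V$ be the span of $1$ and all the functions $v_i^j(L(a))$. Given a compact neighborhood $K$ of $a'$, choose real polynomials $P_{1,N}$ and $P_{2,N}$ converging to the indicators of $(t,\infty)$ and $(-\infty,t]$ in the respective spaces $L^2(w_K)$. Their squares converge to the same indicators in $L^1(w_K)$. The functions
$$\Phi_N(a)=\sum_i\alpha_iE_i\big[P_{i,N}(L(a))^2\big]$$
thus lie in $V$, are nonnegative on $A$, and converge to $F$ uniformly on $K$ together with $r$ derivatives.

Let $J$ denote the Taylor polynomial of degree $r$ at $a'$. The space $J(V)$ is finite dimensional, hence closed, so $JF=J\Phi$ for some $\Phi\in V$. Then $\Phi=F+o(|a-a'|^r)$, which proves (a).

For (c), apply the same argument to each of the two tail probabilities, regarded as a function of $\theta$ near $\theta_i(a')$. Then substitute $\theta=\theta_i(a)$.

For (b), let $V_m$ be the span of $1$ and the moments of order less than $m$. Choose an even $m$ with $J(V_m)=J(V)$. Subtract an element of $V_m$ from $v_1^m+v_2^m$ to obtain $W$ with $JW=0$. By Hölder's inequality each $Z\in V_m$ satisfies
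$$|Z|\le C(1+v_1^m+v_2^m)^{1-1/m}.$$
Hence $W$ has compact sublevel sets, and $|Z|\le C'W$ wherever $W\ge1$.

For small $\varepsilon\in(0,1)$, the only global minimizer of $F+\varepsilon W$ is $a'$. Indeed, in a small open ball about $a'$ the growth of $F$ dominates $W=o(|a-a'|^r)$. On the rest of the compact set $\{W\le0\}$, the difference $F-F(a')$ has a positive lower bound. Elsewhere $W>0$. Fix such an $\varepsilon$ and take $K=\{\varepsilon W\le2\}$. On $K$ we then have
$$F+\varepsilon W\ge F(a')+c'|a-a'|^r,\qquad c'>0 .$$

Choose $Z_N\to0$ in $V_m$ with $JZ_N=J(\Phi_N-F)$, and put $\Psi_N=\Phi_N-Z_N+\varepsilon W\in V$. By Taylor's theorem near $a'$ and uniform convergence elsewhere,
$$|\Psi_N-F-\varepsilon W|\le\delta_N|a-a'|^r\quad\text{on }K,\qquad \delta_N\to0.$$
Outside $K$, for large $N$, we have $\Psi_N\ge\varepsilon W/2>1>\Psi_N(a')$. So $a'$ is the only global minimizer of $\Psi_N$ for large $N$. ∎

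Part (c) is the parametric setting of (1). There, under the stated conditions, concavity can be exchanged for an increase in order that does not depend on the number $q$ of parameters. The second order reduction for linear discriminants goes back to Anderson and Bahadur (2) and to Peterson and Mattson (3).

Parts (a) and (b) give no bound on $k$. We therefore ask what can be guaranteed when $k$ is prescribed.

**Def. 3** The *loss at order $k$* of a pair $\mu$ is
$$\Delta_k(\mu)=\sup_\nu\operatorname{err}(\nu)-\operatorname{err}(\mu),$$
where each $\nu_i$ ranges over the laws with the same first $k$ moments as $\mu_i$.

**Theorem 2** Let the laws $\mu_1,\mu_2$ of a discriminant $L^*$ have infinite support and finite $k^{th}$ moments.

(a) There is $\beta\ne0$, depending only on $v(L^*)$ and the priors, such that every discriminant $L$ with $\beta\cdot v(L)\le\beta\cdot v(L^*)$ satisfies
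$$\operatorname{err}(L)\le\operatorname{err}(L^*)+\Delta_k(\mu).$$
In particular this holds for every minimizer of $\beta\cdot v$ over any class containing $L^*$. (See Footnote 1.)

(b) For each $\varepsilon>0$ there are a two-class problem and a finite class whose best member has laws $\mu$, such that for every $\beta\neq0$ every minimizer of $\beta\cdot v$ has error at least $\operatorname{err}(\mu)+\Delta_k(\mu)-\varepsilon$.

**Proof** Let $\mathcal M$ be the convex set of moment vectors of pairs with means $0$ and $1$. The monomials $1,x,\dots,x^k$ are linearly independent in $L^1(\mu_i)$. So the measures $(1+g)\mu_i$, with $g$ bounded and small, realize all small changes of these moments. Thus $v^*=v(L^*)$ is interior to $\mathcal M$.

The error is an infimum of affine functions of $\nu$, so it is concave in $\nu$. Therefore
$$U(v)=\sup\{\operatorname{err}(\nu):v(\nu)=v\}$$
is concave on $\mathcal M$. If $\beta$ is a supergradient at $v^*$, then
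$$\operatorname{err}(L)\le U(v^*)+\beta\cdot(v(L)-v^*).$$
This proves (a). If the supergradient is zero, every $L$ satisfies the conclusion, and we take $\beta\cdot v=v_1^2+v_2^2$.

In (b) we may assume $\varepsilon<\Delta_k(\mu)$, since otherwise the class $\{L^*\}$ will do. Choose $\nu$ with $v(\nu)=v^*$ and $\operatorname{err}(\nu)>U(v^*)-\varepsilon$. Choose also $2k-1$ pairs $\nu^l$ whose moment vectors span a simplex with $v^*$ in its interior. For small $\eta>0$ the pairs $(1-\eta)\nu+\eta\nu^l$ have errors above $U(v^*)-\varepsilon$, and their moment vectors still surround $v^*$.

Realize these pairs and $\mu$ as the laws of the coordinate functions on $\mathbb R^{2k}$. In this class the coordinate with laws $\mu$ is best, but it minimizes no $\beta\cdot v$ with $\beta\ne0$. ∎

The duality used here is the usual one for moment problems (5). A minimax principle for the largest classification error is given in (6). Bounds on the worst error compatible with given moments, chiefly the first two, appear in (7), (8) and (9). The work lies in evaluating $\Delta_k$.

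## III. The Loss at Order $k$ for General Distributions

Let $\mu$ be a single law with infinite support and finite moments. Its Christoffel function is
$$\lambda_n(\mu,t)=\min\Big\{\int P^2d\mu:\ P\text{ real},\ \deg P\le n,\ P(t)=1\Big\}.$$
Write $\nu\equiv\mu$ if $\nu$ is a law with the same first $2n$ moments as $\mu$. We use two classical facts from (4).

- As $n\to\infty$, $\lambda_n(\mu,t)$ decreases to $\mu(\{t\})$ if $\mu$ is determinate, and to a positive limit otherwise.
- The function $\lambda_n(\mu,\cdot)$ is continuous. For all but finitely many $\xi$, some $\nu\equiv\mu$ has an atom of mass $\lambda_n(\mu,\xi)$ at $\xi$.

A function $\int e^{\mathrm iu\xi}w(\xi)\,d\xi$ with $w\in C_c^\infty$ is called *low-pass* if $w$ is supported in $|\xi|<1$, and *high-pass* if $w$ is supported in $|\xi|>1$.

We shall construct a frequency $T_n$ with two properties. Near the threshold, the first $2n$ moments fix the frequencies of a law below $T_n$. They allow small perturbations at all frequencies above $T_n$.

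In Lemmas 1–4 we assume that $n\ge1$ and that $\mu$ has a positive continuous density $f$ on $I=[-\delta,\delta]$. Constants may depend on $\mu$, $\delta$ and fixed test functions. Unless indicated, they do not depend on $n$, $\nu$ or $T$. We write $y=\operatorname{Im}z$ and
$$R_\nu(x)=(\nu-\mu)(-\infty,x].$$

Let $p_j$ be the orthonormal polynomials of $\mu$, and put
$$Q(z)=\Big(\sum_{j\le n}|p_j(\mathrm i)|^2\Big)^{-1/2}\sum_{j\le n}p_j(z)\overline{p_j(\mathrm i)} .$$
Then $\deg Q=n$ and $\int|Q|^2d\mu=1$. Moreover $\int P\bar Q\,d\mu=P(\mathrm i)/Q(\mathrm i)$ whenever $\deg P\le n$. The first lemma is a form of the classical Bernstein–Szegő approximation; compare (10).

**Lemma 1** The zeros of $Q$ lie in the open lower half-plane, and
$$d\tilde\mu=\frac{dx}{\pi(1+x^2)|Q(x)|^2}$$
satisfies $\tilde\mu\equiv\mu$.

**Proof** Let $Q=(z-\zeta)Q_1$. Taking $P=(z-\mathrm i)Q_1$ gives
$$\int(x-\mathrm i)(x-\bar\zeta)|Q_1|^2d\mu=0.$$
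If $|Q_1|^2\mu$, normalized, has mean $m$ and variance $s^2>0$, this says $\bar\zeta=m+s^2/(m-\mathrm i)$. Hence $\operatorname{Im}\zeta<0$.

Poisson's formula for the bounded analytic function $P/Q$ now gives $\int P\bar Q\,d\tilde\mu=P(\mathrm i)/Q(\mathrm i)$. Put $Q^*(z)=\overline{Q(\bar z)}$. Then $\tilde\mu-\mu$ annihilates $P_1Q+P_2Q^*$ whenever $\deg P_1,\deg P_2\le n$. Since $Q$ and $Q^*$ are coprime, these polynomials form a space of dimension $2n+1$. That space consists of all polynomials of degree at most $2n$. ∎

Let $g=\log^+|Q|^2$ outside $I$ and $g=0$ on $I$. Define
$$\varphi(z)=\frac1\pi\int\Big(\frac1{x-z}-\frac1x\Big)g(x)\,dx,\qquad T_n=\varphi'(0)=\frac1\pi\int\frac{g(x)}{x^2}\,dx .$$
For $y>0$, the function $\operatorname{Im}\varphi$ is the Poisson integral of $g$. Since $g\ge0$ vanishes on $I$,
$$\varphi(z)=T_nz\,(1+O(|z|))\quad(|z|\le\delta/2),\qquad \operatorname{Im}\varphi(z)\ge\frac{T_n\,y}{(1+|z|/\delta)^2}\quad(y>0). \tag{3.1}$$
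The boundary values of $|e^{\mathrm i\varphi}|$ are $1$ on $I$ and $\min(1,|Q|^{-2})$ outside $I$.

By Lemma 1, $\log|Q|^2$ is also the Poisson integral of its boundary values. On $\mathbb R$, the difference $g-\log|Q|^2$ is bounded for fixed $n$, and it is at most $\log(1+|Q|^{-2})$. Hence, for $y>0$,
$$|e^{\mathrm i\varphi(z)}|\le C_n(1+|z|)^{-2n},\qquad |Q(z)|^{-2}\le \frac Cy\,e^{-\operatorname{Im}\varphi(z)}\quad(|z|\le1). \tag{3.2}$$
The second bound follows from Jensen's inequality, because the Poisson integral of $|Q|^{-2}$ is
$$\int \frac{y(1+x^2)}{|x-z|^{2}}\,d\tilde\mu\le \frac Cy .$$

**Lemma 2** Let $\psi$ be low-pass. If $\nu\equiv\mu$ and $1\le T\le T_n$, then for every $N$
$$\Big|\int R_\nu(x)\psi(Tx)\,dx\Big|\le C_NT^{-N}.$$

**Proof** We have $|R_\nu|\le1$ and $\int|R_\nu|\le\int|x|\,d(\nu+\mu)\le C$. We may therefore assume that $T$ is large. Put
$$G(z)=\int\frac{R_\nu(x)}{x-z}\,dx,\qquad\text{so that}\qquad G'(z)=\int\frac{d(\nu-\mu)(x)}{x-z}.$$
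The integral defining $G$ is absolutely bounded by $C\min(|y|^{-1/2},|y|^{-1})$.

The quotient $(Q(x)^2-Q(z)^2)/(x-z)$ is a polynomial in $x$ of degree $2n-1$. Also $\int|Q|^2d\nu=1$. So, for $y>0$,
$$|Q(z)^2G'(z)|=\Big|\int\frac{Q(x)^2}{x-z}\,d(\nu-\mu)\Big|\le\frac2y .$$
The modulus $|Q|$ increases along upward vertical lines in the upper half-plane. Integrating $G'$ from $z$ up to height $e^T$ gives
$$|G(z)|\le Ce^{-T}+4T|Q(z)|^{-2}\qquad(1/T\le y\le1).$$

Let the spectrum of $\psi$ lie in $[-b,b]$, where $b<1$. Let $\Omega$ be the square $|\operatorname{Re}z|,|y|\le T^{-1/2}$. For large $T$, (3.1), (3.2) and symmetry under conjugation give
$$|G(z)|\le CT^2|y|^{-1/2}e^{-bT|y|}\qquad(z\in\Omega,\ y\ne0).$$
For $|y|<1/T$ this is just the first bound on $G$.

The Paley–Wiener estimate gives $|\psi(Tz)|\le C_NT^{-N}e^{bT|y|}$ on $\partial\Omega$, since $|Tz|\ge\sqrt T$ there. By Cauchy's formula and Fubini's theorem,
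$$\int_{|x|<T^{-1/2}}R_\nu(x)\psi(Tx)\,dx=-\frac1{2\pi \mathrm i}\oint_{\partial\Omega}\psi(Tz)G(z)\,dz=O(T^{2-N}).$$
The rest of the real line contributes $O(T^{-N})$. Since $N$ is arbitrary, the lemma follows. ∎

**Lemma 3** Let $\gamma>1$, and let $\Gamma$ be real and high-pass. For all large $T$, and every $n$ with $T_n\le T$, there is $\nu\equiv\mu$ with
$$R_\nu(x)=T^{-\gamma}\big(\Gamma(Tx)+o(1)\big).$$
The term $o(1)$ tends to zero as $T\to\infty$, uniformly in $x$ and $n$.

**Proof** Write $\Gamma'(u)=\operatorname{Re}[H(u)e^{\mathrm iu}]$, where $H(u)=\int e^{\mathrm iu\xi}w(\xi)\,d\xi$ and $w\in C_c^\infty(0,\infty)$. Then $H$ decays faster than any power in the closed upper half-plane. Put
$$S(z)=e^{\mathrm i\varphi(z)+\mathrm i(T-T_n)z},\qquad p(x)=T^{1-\gamma}\operatorname{Re}[H(Tx)S(x)].$$
By (3.2) and Cauchy's theorem, $\int x^jp(x)\,dx=0$ for $0\le j\le2n$. With $\eta=T^{-\gamma-1}$, let
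$$\nu=(1-\eta)\mu+\eta\tilde\mu+p\,dx .$$

On $I$ we have $|p|\le CT^{1-\gamma}\le(1-\eta)f$ for large $T$. Outside $I$ we have $|p|\le C_N|Tx|^{-N}|Q|^{-2}$. For $N>\gamma+1$ and large $T$, this is at most the density of $\eta\tilde\mu$. So $\nu$ is a law, and $\nu\equiv\mu$ by Lemma 1.

Finally,
$$R_\nu(x)=T^{-\gamma}\int_{-\infty}^{Tx}\operatorname{Re}[H(u)S(u/T)]\,du+O(\eta).$$
Here $|S|\le1$. By (3.1), $S(u/T)\to e^{\mathrm iu}$ uniformly in $n$ and in bounded $u$. Since $H$ is integrable, the claim follows. ∎

**Lemma 4** If $\mu$ is determinate, then $T_n\to\infty$ and $T_n\lambda_n(\mu,0)\to2\pi f(0)$. Otherwise $T_n$ is bounded.

**Proof** Write $\lambda_n=\lambda_n(\mu,0)$. First consider a subsequence along which $T_n\to\infty$. Choose $\xi_n$ so near $0$ that $T_n\xi_n\to0$ and some $\nu\equiv\mu$ has an atom of mass $(1+o(1))\lambda_n$ at $\xi_n$.

Let $\psi(u)=|\int e^{\mathrm iu\xi}w(\xi)\,d\xi|^2$ with $w\in C_c^\infty(-\frac12,\frac12)$. Integration by parts and Lemma 2, applied to $\psi'$, give
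$$(\psi(0)+o(1))\lambda_n\le\int\psi(T_nx)\,d\nu=\frac{f(0)\int\psi+o(1)}{T_n}.$$
As $w$ approaches the indicator of $(-\frac12,\frac12)$, the ratio $\int\psi/\psi(0)$ tends to $2\pi$. So $\limsup T_n\lambda_n\le2\pi f(0)$ along the subsequence. In particular $\lambda_n\to0$, and $\mu$ is determinate.

For the opposite bound, let $P$ attain $\lambda_n$, and put
$$F(z)=\frac{e^{\mathrm i\varphi(z)/2}}{1-\mathrm iz}.$$
Then $F(0)=1$. In the upper half-plane $|F|\le1$, and $PF=O(1/|z|)$ by (3.2). The half residue of $PF/z$ at $0$ gives
$$\pi=\int P(x)\,\frac{\operatorname{Im}F(x)}{x}\,dx .$$
Since $2(\operatorname{Im}F)^2\le1-\operatorname{Re}F^2$, Poisson's formula gives
$$2\int\Big(\frac{\operatorname{Im}F}{x}\Big)^2dx\le\pi\lim_{y\downarrow0}\frac{1-\operatorname{Re}F(\mathrm iy)^2}{y}=\pi(T_n+2).$$

Fix $0<s<\delta$. Apply the Cauchy–Schwarz inequality separately on $[-s,s]$, on the rest of $I$, and outside $I$. On the last set use $|F|\le(1+x^2)^{-1/2}|Q|^{-1}$ and $\int P^2d\tilde\mu=\lambda_n$. The result is
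$$\pi\le\sqrt{\lambda_n}\left[\Big(\frac{\pi(T_n+2)}{2\min_{[-s,s]}f}\Big)^{1/2}+C_s\right].$$
If $\mu$ is determinate, then $\lambda_n\to0$, and so $T_n\to\infty$. Letting $n\to\infty$ and then $s\to0$ gives $\liminf T_n\lambda_n\ge2\pi f(0)$. ∎

Let $b_\gamma$ be the infimum of $\int|u|^\gamma d\sigma$ over the laws $\sigma$ whose characteristic function vanishes for $|\xi|\ge1$. Such laws have densities bounded by $1/\pi$, so $b_\gamma>0$. Bohman (11) proved that $b_2=\pi^2$.

**Lemma 5** Let $0<c<b_\gamma<c'$.

(a) There is a low-pass probability density $\psi$ with $\int|u|^\gamma\psi<c'$.

(b) There is a real high-pass $\Gamma$ with $|u|^\gamma+\Gamma(u)>c$ for all $u$.

**Proof** (a) Take an admissible $\sigma$ with $\int|u|^\gamma d\sigma<c'$. Multiply its density by $\zeta(\varepsilon u)$, where $\zeta\ge0$ is low-pass and $\zeta(0)=1$. The product has a smooth Fourier transform supported in $|\xi|\le1+\varepsilon$. Dilate it by $1+2\varepsilon$ and normalize. For small $\varepsilon$, dominated convergence gives the claim.

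(b) The set
$$\mathcal W=\{h\in C_0(\mathbb R):|u|^\gamma+h(u)>c\text{ for all }u\}$$
is nonempty, open and convex. Suppose it contains no real high-pass function. By the Hahn–Banach theorem, some finite signed measure $\sigma$ annihilates these functions and has positive integral on $\mathcal W$.

The set $\mathcal W$ is stable under adding nonnegative functions, so $\sigma\ge0$. Normalize it to be a law. Its characteristic function vanishes for $|\xi|\ge1$.

Take $c<c_1<b_\gamma$ and test with $h=\chi\,(c_1-|u|^\gamma)$. Here the compactly supported cutoffs $\chi$ equal $1$ where $|u|^\gamma\le c_1$, and they increase to $1$. We obtain $\int|u|^\gamma d\sigma\le c_1$, which contradicts the definition of $b_\gamma$. ∎

We now return to pairs of laws.

**Def. 4** A pair $\mu$ with finite moments of all orders is *regular at $t$ with exponent $\gamma>1$* if the following hold.

- Each $\mu_i$ has a positive continuous density $f_i$ near $t$.
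- For some $\kappa>0$, we have $e_\mu(t+s)=e_\mu(t)+(\kappa+o(1))|s|^\gamma$ as $s\to0$.
- For every $\varepsilon>0$, we have $\inf_{|s|>\varepsilon}e_\mu(t+s)>e_\mu(t)$.

The case $\gamma=2$ is that of a transversal crossing of $\alpha_1f_1$ and $\alpha_2f_2$.

**Theorem 3** Let $\mu$ be regular at $t$ with exponent $\gamma$, and put
$$h_n=\max_{i=1,2}\frac{\lambda_n(\mu_i,t)}{f_i(t)}.$$
If both laws are determinate, then $h_n\to0$ and
$$\Delta_{2n}(\mu)=(1+o(1))\,\kappa\,b_\gamma\Big(\frac{h_n}{2\pi}\Big)^\gamma .$$
For $\gamma=2$ the right side is $(1+o(1))\kappa h_n^2/4$. If either law is indeterminate, then $\inf_k\Delta_k(\mu)>0$.

**Proof** Translate so that $t=0$. Regularity gives $c_0>0$ with
$$c_0\min(|x|^\gamma,1)\le e_\mu(x)-e_\mu(0)\le C|x|^\gamma .$$
For any pair $\nu$ we have $e_\nu-e_\mu=-\alpha_1R_{\nu_1}+\alpha_2R_{\nu_2}$.

Suppose both laws are determinate, and let $T$ be the smaller of their two frequencies $T_n$. By Lemma 4, $T\to\infty$ and $T\sim2\pi/h_n$.

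Take $\psi$ from Lemma 5(a). By Lemma 2 and dominated convergence, uniformly over $\nu_i\equiv\mu_i$,
$$\operatorname{err}(\nu)\le\int e_\nu(u/T)\psi(u)\,du=\int e_\mu(u/T)\psi(u)\,du+o(T^{-\gamma})\le\operatorname{err}(\mu)+(\kappa c'+o(1))T^{-\gamma}.$$
Letting $c'\downarrow b_\gamma$ gives the upper bound.

Now take $\Gamma$ from Lemma 5(b). Apply Lemma 3 to a law $\mu_i$ whose frequency equals $T$, using the function $(-1)^i\kappa\Gamma/\alpha_i$. Leave the other law unchanged. The resulting pair satisfies, uniformly in $x$,
$$e_\nu(x)=e_\mu(x)+\kappa T^{-\gamma}\big(\Gamma(Tx)+o(1)\big). \tag{3.3}$$

Fix $M$ with $c_0M^\gamma>\kappa(c+\sup|\Gamma|)$. For $|Tx|\le M$, use the expansion of $e_\mu$ and the inequality $|u|^\gamma+\Gamma(u)>c$. For $|Tx|>M$, use the lower bound on $e_\mu$. In both ranges (3.3) yields the same estimate, and so
$$\operatorname{err}(\nu)\ge\operatorname{err}(\mu)+(\kappa c-o(1))T^{-\gamma}. \tag{3.4}$$
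Letting $c\uparrow b_\gamma$ gives the lower bound.

If $\mu_i$ is indeterminate, its frequencies $T_n$ are bounded. Lemma 3 is uniform in $n$, so (3.4), with one sufficiently large $T$, gives a positive lower bound on $\Delta_{2n}$ for all $n$. Finally, $\Delta_k$ is nonincreasing in $k$. ∎

**Corollary 1** Let the laws of $L^*$ be regular with exponent $\gamma$ and determinate. For each $n$ there are weights $\beta$ of order $2n$ such that, in any class containing $L^*$, every minimizer of $\beta\cdot v$ has error at most
$$\operatorname{err}(L^*)+(1+o(1))\,\kappa\,b_\gamma\,(h_n/2\pi)^\gamma .$$
The term $o(1)$ depends neither on the class nor on $d$. For no such pair of laws can the constant be lowered.

**Proof** Combine Theorems 2 and 3. ∎

Known asymptotics of $\lambda_n$ make the loss explicit. Take $\gamma=2$ and $k$ even.

- Suppose $\mu_i$ is supported on $[A_i,B_i]$ with a positive continuous density there. Then $n\lambda_n/f_i\to\pi\sqrt{(t-A_i)(B_i-t)}$ by (12), so $\Delta_k\sim\kappa\pi^2\max_i(t-A_i)(B_i-t)/k^2$.
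- For normal laws with variances $\sigma_i^2$, the Hermite asymptotics in (10) give $\lambda_n/f_i\sim\pi\sigma_i/\sqrt n$. Hence $\Delta_k\sim\kappa\pi^2\max_i\sigma_i^2/(2k)$.
- A shifted lognormal law is indeterminate, so for a regular pair containing one the loss does not tend to zero.

For general laws, the Chebyshev–Markov–Stieltjes inequality $|R_\nu(t)|\le\lambda_n(\mu,t)$, found in (4), gives only $\Delta_{2n}=O(h_n)$. Smoothing a threshold is a familiar device, both in statistics (13) and in polynomial approximation under tail conditions (14), (15). Eichinger, Lukić and Simanek (16) proved that $\lambda_n/f$ is the local scale of the Christoffel–Darboux kernel of a determinate measure, under a local condition. That is a first order limit. Theorem 3 requires precision $o(h_n^\gamma)$, which Lemmas 2 and 3 supply.

## IV. Linear Discriminants

Assume $EX_1\ne EX_2$. The normalized linear discriminants are $L(a)=a\cdot(x-EX_1)$, where $a\cdot(EX_2-EX_1)=1$.

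**Theorem 4** Let $X_1,X_2$ have $C^2$ densities which, together with their derivatives of order at most two, are $O(\exp(-c|x|^\rho))$ for some $c>0$. Suppose the optimal linear discriminant $L(a')$ is unique and the error grows at least quadratically near $a'$.

(a) If $\rho\ge1$, then $a'$ is the only global minimizer of some weighted sum of finitely many moments.

(b) For each $0<\rho<1$ there is an example in $\mathbb R^3$ in which $a'$ is not a strict local minimum of any such sum.

**Proof** (a) Locally some coordinate of $a$ is bounded away from zero. Solve the equation $L(a)=s$ for the corresponding coordinate of $x$, and integrate over the others. This gives the density of $L(a)$ at $s$. Differentiation in $a$ introduces only polynomial factors, and $|x-EX_1|\ge|s|/|a|$ on the hyperplane of integration.

So the density and its first two $a$-derivatives are bounded by $Ce^{-c'|s|}$, locally uniformly in $a$. The covariance matrices are nonsingular, so the variances have compact sublevel sets. Theorem 1(b) applies with $r=2$.

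(b) Take equal priors and $p(x)\propto\exp(-(1+|x|^2)^{\rho/2})$. Fix $\rho<\rho'<1$. As in Stieltjes' classical example, put
$$g_0(s)=\operatorname{Re}\exp\big(-(1-\mathrm i(s-\tfrac12))^{\rho'}\big).$$
The exponential is analytic and $O(\exp(-c|s|^{\rho'}))$ in the closed upper half-plane. Hence all moments of $g_0$ vanish. Also $g_0(\frac12)\neq0$.

Choose $g_1\in C_c^\infty(\mathbb R^2)$ with $\int x_2\,g_1(x_2,x_3)\ne0$. For small $\varepsilon>0$, give $X_1$ the density $p+\varepsilon g_0(x_1)g_1(x_2,x_3)$, and give $X_2$ the density $p(x_1-1,x_2,x_3)$. All moments of $L=x_1+a_2x_2+a_3x_3$ then depend only on $\ell=(1+a_2^2+a_3^2)^{1/2}$.

When $\varepsilon=0$, the error at threshold $t$ is
$$\tfrac12\big[G(t/\ell)+G((1-t)/\ell)\big],$$
where $G$ is the tail function of an even density with negative derivative on $(0,\infty)$. This function of $(a_2,a_3,t)$ has a nondegenerate minimum at $(0,0,\frac12)$. Outside each neighborhood of that point it stays bounded away from its minimum value.

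The perturbation is $O(\varepsilon)$ uniformly, and $O(\varepsilon)$ in $C^2$ locally. So the minimum remains unique and nondegenerate, and it lies near $(0,0,\frac12)$. At $a_2=a_3=0$ the $a_2$-derivative is $\frac12\varepsilon g_0(t)\int x_2g_1$, which is nonzero for $t$ near $\frac12$. The optimum therefore lies on a circle of positive radius on which every moment is constant. ∎

The class in Theorem 2(b) was finite, and only minimizers were admitted. For normal laws neither restriction matters asymptotically.

**Theorem 5** Let $\mu$ be a pair of normal laws that is regular with exponent 2, and let $\varepsilon>0$. For every large even $k$ there is a two-class problem in $\mathbb R^{2k-1}$ with the following properties.

- Some linear discriminant has laws $\mu$.
- For every $\beta\ne0$ of order $k$, every critical point of $\beta\cdot v$ among linear discriminants has error at least $\operatorname{err}(\mu)+(1-\varepsilon)\Delta_k(\mu)$.

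(See Footnote 2.)

**Proof** Let $\sigma=\max\sigma_i$, $T=\sqrt{2k}/\sigma$ and $\theta=k^{-3/4}$. By III, $\Delta_k\sim\kappa\pi^2/T^2$.

Use coordinates $(u,w,z)$ with $z\in\mathbb R^{2k-3}$. Under hypothesis $i$, start with independent coordinates, where $u$ is $N(m_i,\sigma_i^2-\theta^2)$ and the others are standard normal. Then $u+\theta w$ has law $\mu_i$. We perturb the densities twice.

*First perturbation.* Work in a class $i$ with $\sigma_i=\sigma$, and put $y=y(u)=(u-m_i)/\sqrt{\sigma^2-\theta^2}$. Take $\Gamma$ from Lemma 5(b) with $\gamma=2$ and $(1-\varepsilon)\pi^2<c<\pi^2$. Define
$$B(u)=(-1)^i\frac{\kappa}{\alpha_iT^2}\,e^{y(t)^2}\,\Gamma(T(u-t)),\qquad R=e^{-y^2}(B-\Pi B).$$
Here $\Pi$ is the orthogonal projection onto polynomials of degree at most $k$ in $L^2(\pi^{-1/2}e^{-y^2}dy)$. Thus $R$ has vanishing moments through order $k$.

Let $H_j$ be the orthonormal Hermite polynomials for this weight. The $j^{th}$ coefficient of $e^{\mathrm i\omega y}$ has squared modulus $e^{-\omega^2/2}(\omega^2/2)^j/j!$. For large $k$, the function $B$ is a superposition, of bounded total weight, of such exponentials with $\omega^2/2\ge(1+\varepsilon')k$, where $\varepsilon'>0$ is fixed. By the Poisson tail bound, its coefficients with $j\le k$ are exponentially small in $k$.

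We use Cramér's inequality $|H_j|\le Ce^{y^2/2}$ and the identity $(e^{-y^2}H_j)'=-\sqrt{2j+2}\,e^{-y^2}H_{j+1}$. Together with the decay of $\Gamma$, they give, uniformly in $u$,
$$|R|\le \frac Ck e^{-y^2/2},\qquad |R'|\le \frac C{\sqrt k}e^{-y^2/2},\qquad R=(-1)^i\frac{\kappa}{\alpha_iT^2}\big(\Gamma(T(u-t))+o(1)\big).$$

Fix a probability density $g\in C_c^\infty(\mathbb R)$. To the density of $(u,w)$ in class $i$ add
$$R'(u)g(w)-\theta^{-1}R(u)g'(w).$$
The relative change is $O(k^{-1/4})$, so the density stays positive. No moment of order at most $k$ changes. The law of $u+\theta w$ does not change either, because on the line $u=x-\theta w$ the added term equals $-\theta^{-1}\frac{d}{dw}[R(x-\theta w)g(w)]$.

The distribution function of $u$ changes by $R$. Since $\theta^2=o(T^{-2})$, the laws of $u$ satisfy (3.3) after translation by $t$. Hence $\operatorname{err}(u)$ satisfies (3.4). Adding $b\cdot z$ to $u$ only randomizes the threshold, so the same lower bound holds for every $u+b\cdot z$.

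*Second perturbation.* Label the coordinates of $z$ by the pairs $(i,j)\ne(1,2)$, where $i=1,2$ and $2\le j\le k$. Choose smooth compactly supported functions $A_{ij}(u,w)$ and $B_{ij}(z)$ as follows.

- Among the monomials in $(u-m_i,w)$ of degree at most $k$, $A_{ij}$ integrates $(u-m_i)^{j-1}$ to 1 and all others to 0.
- Among the monomials in $z$ of degree at most $k$, $B_{ij}$ integrates $z_{ij}$ to 1 and all others to 0.

Add $\eta\sum_jA_{ij}B_{ij}$ to the density of class $i$, for $i=1,2$. This preserves the means and the law of $(u,w)$. For small $\eta>0$ it preserves positivity and changes every error by less than $k^{-2}$.

The linear discriminants are $L=u+sw+b\cdot z$. With $\tau=s^2+|b|^2$, their moments are now
$$v_1^2=\sigma_1^2-\theta^2+\tau,\qquad v_i^j=N_{ij}(\tau)+\eta\,j\,b_{ij}\quad\text{for }(i,j)\neq(1,2),$$
where $N_{ij}(\tau)$ is the $j^{th}$ central moment of a normal law with variance $\sigma_i^2-\theta^2+\tau$.

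The Jacobian determinant of $(s,b)\mapsto v$ is a nonzero constant times $s$. So every critical point of $\beta\cdot v$ with $\beta\ne0$ has $s=0$. Its error is therefore at least $\operatorname{err}(\mu)+(\kappa c-o(1))T^{-2}$, as required. ∎

## Footnotes

1. For linear discriminants with nonsingular covariance matrices, a minimizer exists. The sum $\beta\cdot v$ constructed in Theorem 2 is bounded below on $\mathcal M$. So each polynomial $\sum_j\beta_i^j(x-m_i)^j$ is either zero or of even degree with positive leading coefficient. Hence $\beta\cdot v(L(a))\to\infty$ as $|a|\to\infty$. We make no claim about the cost of computing a minimizer.

2. The discriminant with laws $\mu$ need not be optimal in this example, so the excess over the optimum may be larger still. Sharpness within the linear class is proved only for normal $\mu$. Sharpness over arbitrary classes holds for every pair in Corollary 1.

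## References

(1) L. K. Jones, "$k^{th}$ Order Solutions to the Problem of Finding Optimal Discriminant Functions," Technical Note 1980-4, MIT Lincoln Laboratory (1980).

(2) T. W. Anderson and R. R. Bahadur, "Classification into Two Multivariate Normal Distributions with Different Covariance Matrices," Ann. Math. Statist. 33 (1962).

(3) D. W. Peterson and R. L. Mattson, "A Method of Finding Linear Discriminant Functions for a Class of Performance Criteria," IEEE Trans. Inf. Theory 12 (1966).

(4) N. I. Akhiezer, *The Classical Moment Problem*, Oliver and Boyd (1965), Chapters 1 and 2.

(5) K. Isii, "On Sharpness of Tchebycheff-Type Inequalities," Ann. Inst. Statist. Math. 14 (1962).

(6) L. K. Jones, "Some General Principles for the Dual Problem to Statistical Classification," Technical Note 1980-55, MIT Lincoln Laboratory (1980).

(7) H. Chernoff, "A Bound on the Classification Error for Discriminating between Populations with Specified Means and Variances," in *Studi di probabilità, statistica e ricerca operativa in onore di Giuseppe Pompilj* (1971).

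(8) G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. I. Jordan, "Minimax Probability Machine," Advances in Neural Information Processing Systems 14 (2001).

(9) B. A. Frigyik and M. R. Gupta, "Bounds on the Bayes Error Given Moments," arXiv:1105.2952.

(10) G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society (1975).

(11) H. Bohman, "Approximate Fourier Analysis of Distribution Functions," Ark. Mat. 4 (1960).

(12) A. Máté, P. Nevai and V. Totik, "Szegő's Extremum Problem on the Unit Circle," Ann. of Math. 134 (1991).

(13) J. L. Horowitz, "A Smoothed Maximum Score Estimator for the Binary Response Model," Econometrica 60 (1992).

(14) G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos, "Smoothed Analysis for Learning Concepts with Low Intrinsic Dimension," Conference on Learning Theory (2024).

(15) F. Koehler and B. Wu, "Constructive Approximation under Carleman's Condition, with Applications to Smoothed Analysis," preprint (2025).

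(16) B. Eichinger, M. Lukić and B. Simanek, "An Approach to Universality Using Weyl m-Functions," arXiv:2108.01629.
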